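\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,urlcolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\WW}{\mathscr{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\er}{\mathrm{er}_\pi}
\newcommand{\her}{\widehat{\mathrm{er}}_n}
\newcommand{\opt}{\mathrm{opt}_\pi(\mathscr{H})}
\newcommand{\Lip}{\mathrm{Lip}}

\numberwithin{equation}{section}

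\title[Learnability from non-irreducible Markov chains]{A simple proof of learnability from non-irreducible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 60J05, 60E15}
\keywords{Approximate sample error minimization, Generalization bounds, Markov chain, Wasserstein distance}

\begin{document}

\begin{abstract}
Sandri\'c and \v Sebek showed that approximate sample error minimization learns a totally bounded hypothesis class from one trajectory of a Markov chain that contracts the $\mathrm{L}^1$-Wasserstein distance, whether or not the chain is irreducible. Their proof passes through the Poisson equation, a martingale decomposition, the Azuma--Hoeffding argument and uniform convergence of the sample error. This article gives a proof that uses none of these. It rests on a one-line identity for the product $\prod_i(1+\xi_i)$, which reduces the required tail bound to the estimate one makes when bounding a variance. The resulting sample size is also smaller: it is linear, rather than quadratic, in the relaxation time of the chain, and this order is optimal. The relative error bound of the same authors follows in the same way.
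\end{abstract}

\maketitle

\section{Introduction}

Consider a measurable space $\mathsf{X}$ of inputs, a set $\mathsf{Y}\subseteq\R$ of outputs, a non-empty class $\HH$ of measurable hypotheses $h\colon\mathsf{X}\to\mathsf{Y}$, and a measurable loss $\ell\colon\mathsf{Y}\times\mathsf{Y}\to[0,\infty)$. The loss of $h$ at $z=(x,y)$ is $\ell_h(z)\df\ell(h(x),y)$. A learner observes the first $n\ge1$ states of a time-homogeneous Markov chain $\{Z_k\}_{k\ge0}$ on $\sfZ\subseteq\mathsf{X}\times\mathsf{Y}$, and has to select a hypothesis whose mean loss in equilibrium is nearly minimal. We write $\PP$ for the transition kernel, and $\Prob_\mu$ and $\Ex_\mu$ for probability and expectation when $Z_0$ has law $\mu$.

Sandri\'c and \v Sebek \cite{SS21a} solved this problem for a class of chains that need not be irreducible. For such chains the law of $Z_k$ may be singular with respect to the invariant measure for every $k$. The purpose of this article is to give a simpler proof of their theorem.

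\subsection*{Main results}
The model is that of \cite{SS21a}.

\smallskip
\begin{description}
\item[(A1)] $(\sfZ,\rho)$ is a bounded, complete and separable metric space, equipped with its Borel $\sigma$-algebra.
\item[(A2)] $\HH$ is totally bounded in a metric $\rho_\HH$.
\item[(A3)] For some $L,\bar L\ge0$, all $z_1,z_2\in\sfZ$ and all $h_1,h_2\in\HH$,
\[
|\ell_{h_1}(z_1)-\ell_{h_2}(z_2)|\le L\rho(z_1,z_2)+\bar L\rho_\HH(h_1,h_2).
\]
\item[(A4)] The set $\mathsf{Y}$ is bounded and, for some $\eta\in(0,1)$ and all $z_1,z_2\in\sfZ$,
\[
\WW\bigl(\PP(z_1,\cdot),\PP(z_2,\cdot)\bigr)\le(1-\eta)\rho(z_1,z_2).
\]
\end{description}
\smallskip

\noindent Here $\WW(\mu,\nu)$ is the $\mathrm{L}^1$-Wasserstein distance, the infimum of the integral of $\rho$ over all couplings of $\mu$ and $\nu$. Let $\NN(r)$ be the least number of open balls of radius $r$ in $\HH$ that cover $\HH$. If $\bar L=0$, we read $\NN(r/\bar L)$ as $1$.

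Under (A1) and (A4) the chain has a unique invariant probability measure $\pi$, and
\begin{equation}\label{eq:erg}
\WW\bigl(\PP^k(z,\cdot),\pi\bigr)\le C_1\E^{-C_2k}\qquad\forall\,z\in\sfZ,\ k\ge0,
\end{equation}
for some $C_1,C_2>0$. This standard fact is part of the set-up in \cite{SS21a}, and its proof is recalled in Lemma~\ref{LM:erg}. From now on, $C_1,C_2>0$ are \emph{any} constants satisfying \eqref{eq:erg}, and
\[
\tau\df\sum_{k\ge0}\E^{-C_2k}=\frac{1}{1-\E^{-C_2}}>1
\]
is the corresponding relaxation time. The true error, the sample error and the optimal error are
\[
\er(h)\df\pi(\ell_h),\qquad \her(h)\df\frac1n\sum_{i=0}^{n-1}\ell_h(Z_i),\qquad \opt\df\inf_{h\in\HH}\er(h),
\]
where $\pi(f)\df\int f\,\mathrm{d}\pi$. An $\varepsilon$-approximate sample error minimization ($\varepsilon$-ASEM) algorithm is a map $\mathcal{A}^\varepsilon\colon\bigcup_{n\ge1}\sfZ^n\to\HH$ whose output $\hat h$ satisfies $\her(\hat h)<\inf_{h\in\HH}\her(h)+\varepsilon$ on every sample.

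\begin{theorem}\label{TM1}
Let \textup{(A1)--(A4)} hold and let $\varepsilon,\delta\in(0,1)$. Every $\varepsilon$-ASEM algorithm and every initial law $\mu$ satisfy
\[
\Prob_\mu\Bigl(\bigl|\er\bigl(\mathcal{A}^\varepsilon(Z_0,\dots,Z_{n-1})\bigr)-\opt\bigr|<5\varepsilon\Bigr)\ge1-\delta
\]
as soon as
\begin{equation}\label{eq:n1}
n\ge\frac{4C_1^2L^2\tau}{\varepsilon^2}\ln\frac{\NN(\varepsilon/(4\bar L))}{\delta}.
\end{equation}
\end{theorem}

\noindent This contains \cite[Theorem 1.1]{SS21a}, which reaches the same conclusion under the stronger condition
\[
n\ge\max\left\{\frac{16C_1L\tau}{\varepsilon},\ \frac{128C_1^2L^2\tau^2}{\varepsilon^2}\ln\frac{\NN(\varepsilon/(4\bar L))}{\delta}\right\}.
\]
In \eqref{eq:n1} the first entry of the maximum is absent and the second is divided by $32\tau$. Example~\ref{EX} shows that the remaining power of $\tau$ cannot be lowered.

The second result of \cite{SS21a}, on the relative error, comes from the same argument.

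\begin{theorem}\label{TM2}
Let \textup{(A1)--(A4)} hold and suppose that $\opt\ge m>0$. For $\alpha>0$ and $\varepsilon,\delta\in(0,1)$, put $s\df\max\{\varepsilon,\,m/(1+1/\alpha)\}$. Every initial law $\mu$ satisfies
\[
\Prob_\mu\bigl(\exists\,h\in\HH:\ \er(h)>(1+\alpha)\her(h)+\varepsilon\bigr)\le\delta
\]
as soon as
\begin{equation}\label{eq:n2}
n\ge\frac{4C_1L\tau}{s}+\frac{16C_1^2L^2\tau}{s^2}\ln\frac{\NN(s/(4\bar L))}{\delta}.
\end{equation}
\end{theorem}

\noindent With $s_0\df\sqrt{m\varepsilon/(1+1/\alpha)}$, the condition in \cite[Theorem 1.2]{SS21a} reads
\[
n\ge\frac{32C_1L\tau}{s_0}+\frac{32C_1^2L^2\tau^2}{s_0^2}\ln\frac{\NN(s_0/(4\bar L))}{\delta}.
\]
It implies \eqref{eq:n2}, because $s_0\le s$ and $\NN$ is non-increasing.

\subsection{Literature review}
Passing from a tail bound for one function to a learning bound by means of a finite cover is standard, see \cite{AB99}, and both \cite{SS21a} and this article do so. The substance of the theorem is the tail bound for $\sum_{i<n}f(Z_i)$, where $f$ is Lipschitz, $\pi(f)=0$, and the initial law is arbitrary.

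For this bound \cite{SS21a} appeals to the method of Glynn and Ormoneit \cite{GO02}, which is written out for the Wasserstein setting in \cite{SS21b}. One constructs the solution $g=\sum_k\PP^kf$ of the Poisson equation, uses it to split the sum into a martingale and boundary terms, and applies the conditional form of Hoeffding's lemma to each increment. Martingale differences also underlie the extension to integral probability metrics in \cite{CGSS23}, and the Poisson equation is used again in \cite[Appendix C]{KVR26}. One may instead truncate the series for $g$ and bound the Laplace transform one transition at a time, in the spirit of the work on contracting chains in \cite{DGW04,JO10}. This still requires auxiliary functions of size proportional to $\tau$ and a sub-Gaussian estimate for them. That estimate squares their size, which is the source of the factor $\tau^2$.

Short proofs of Hoeffding-type inequalities are also known under a spectral gap in $\mathrm{L}^2(\pi)$, by expanding moments into monomials \cite{Rao19} or by operator estimates \cite{Kac26}. They concern a chain started from $\pi$, or from a law with a density with respect to $\pi$, and so do not give Theorem~\ref{TM1}.

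The results closest to our tail bound, Lemma~\ref{LM}, are the exponential inequalities for weakly dependent sequences of Rio \cite{Rio00}, Dedecker and Prieur \cite{DP05} and Delyon \cite{Del09}. They control a sum through the products $\xi_i\,\Ex[\xi_j\mid\mathcal{F}_i]$, $i<j$, and we borrow this idea. Linear dependence on the relaxation time of a contracting chain also appears in the matrix inequalities of \cite{Zan26}. Thus no novelty is claimed for the form of the tail bound. Replacing an exponential by a product is classical too, see \cite{Azu67,McL74}, and the inequality $\ln(1+x)\ge x-x^2$ serves this purpose in \cite{CMS07}.

What this article adds is the direct route through identity \eqref{eq:id} below. For the product, unlike the exponential, the expansion into pairs is exact, and its weights are the earlier products themselves. These are positive, so taking expectations gives a closed linear recursion. There is no auxiliary function to construct, and no concentration or moment inequality to invoke beyond Markov's.

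\section{Proof of the main results}

If $L=0$, then $\her=\er$ and both theorems are trivial, so let $L>0$. In each proof the exceptional set is placed inside a finite union of events, so no measurability of the algorithm is needed if probabilities of exceptional sets are read as outer probabilities. All indices in sums and products start at $0$.

\begin{lemma}\label{LM}
Let $f\colon\sfZ\to\R$ be Lipschitz with $\pi(f)=0$, and let $a>0$ satisfy $a\ge C_1\Lip(f)$. For every initial law $\mu$, every $n\ge1$ and every $t>0$,
\[
\Prob_\mu\Bigl(\frac1n\sum_{i<n}f(Z_i)\ge t\Bigr)\le\Bigl(1+\frac{\min\{t,a\}}{2a}\Bigr)\exp\Bigl(-\frac{nt^2}{4a^2\tau}\Bigr).
\]
\end{lemma}

\begin{proof}
Integrating the Lipschitz inequality for $f$ against couplings of $\PP^k(z,\cdot)$ and $\pi$, we get $|\PP^kf|\le a\E^{-C_2k}$ from \eqref{eq:erg}. In particular $|f|\le a$, so we may assume $t\le a$. Put
\[
u\df\frac{t}{2a\tau},\qquad \xi_i\df\frac{u}{a}f(Z_i),\qquad \Pi_k\df\prod_{i<k}(1+\xi_i).
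\]
Then $|\xi_i|\le u\le1/2$, and hence $\Pi_k>0$. Telescoping gives $\Pi_k=1+\sum_{j<k}\Pi_j\xi_j$. Substituting this formula into itself, we obtain
\begin{equation}\label{eq:id}
\Pi_k=1+\sum_{j<k}\xi_j+\sum_{i<j<k}\Pi_i\,\xi_i\,\xi_j.
\end{equation}
By the Markov property, $|\Ex_\mu[\xi_j\mid Z_0,\dots,Z_i]|\le u\E^{-C_2(j-i)}$ for $i\le j$. Since $\Pi_i\xi_i$ is a function of $Z_0,\dots,Z_i$ and $|\Pi_i\xi_i|\le u\Pi_i$, it follows that
\[
\Ex_\mu[\xi_j]\le u\E^{-C_2j},\qquad \Ex_\mu[\Pi_i\xi_i\xi_j]\le u^2\E^{-C_2(j-i)}\,\Ex_\mu[\Pi_i].
\]
Taking expectations in \eqref{eq:id} and summing over $j$, we find
\[
\Ex_\mu[\Pi_k]\le1+u\tau+u^2(\tau-1)\sum_{i<k}\Ex_\mu[\Pi_i]\qquad\forall\,k\ge0,
\]
and so, by induction,
\[
\Ex_\mu[\Pi_n]\le(1+u\tau)\bigl(1+u^2(\tau-1)\bigr)^n\le(1+u\tau)\,\E^{nu^2(\tau-1)}.
\]
On the event in the statement, $\sum_{i<n}\xi_i\ge nut/a=2nu^2\tau$. As $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, on that event $\Pi_n\ge\E^{nu^2(2\tau-1)}$. By Markov's inequality its probability is at most $(1+u\tau)\E^{-nu^2\tau}$, which is the asserted bound.
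\end{proof}

\subsection*{Proof of Theorem~\ref{TM1}}
Let $N\df\NN(\varepsilon/(4\bar L))$. By (A3) there is a set $\CC\subseteq\HH$ of $N$ hypotheses such that the loss of any member of $\HH$ is uniformly within $\varepsilon/4$ of the loss of a member of $\CC$. Let $h_*$ minimize $\er$ over $\CC$, so that $\er(h_*)\le\opt+\varepsilon/4$.

The output $\hat h$ of the algorithm lies in $\HH$, so the conclusion fails only if $\er(\hat h)\ge\opt+5\varepsilon$. In that case a hypothesis $h\in\CC$ approximating $\hat h$ satisfies
\[
\er(h)-\er(h_*)\ge\frac{9\varepsilon}{2}\qquad\text{and}\qquad\her(h)-\her(h_*)<\frac{5\varepsilon}{4}.
\]
Hence one of the $N-1$ non-random functions
\[
f_h\df\ell_{h_*}-\ell_h-\pi(\ell_{h_*}-\ell_h),\qquad h\in\CC\setminus\{h_*\},
\]
has sample mean greater than $3\varepsilon$. Each has $\pi(f_h)=0$ and $\Lip(f_h)\le2L$. By Lemma~\ref{LM} with $a=2C_1L$ and $t=3\varepsilon$, and by \eqref{eq:n1}, the probability of failure is at most
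\[
\frac32(N-1)\exp\Bigl(-\frac{9n\varepsilon^2}{16C_1^2L^2\tau}\Bigr)\le\frac32(N-1)\Bigl(\frac{\delta}{N}\Bigr)^2\le\delta,
\]
as required. \qed

\subsection*{Proof of Theorem~\ref{TM2}}
Suppose that $\er(h)>(1+\alpha)\her(h)+\varepsilon$. The difference $\er(h)-\her(h)$ exceeds $\varepsilon$, because $\her(h)\ge0$. It also exceeds $m/(1+1/\alpha)$, because $\her(h)<\er(h)/(1+\alpha)$ and $\er(h)\ge m$. Thus it exceeds $s$.

Fix a cover of $\HH$ by $N\df\NN(s/(4\bar L))$ balls of radius $s/(4\bar L)$. By (A3), the centre $h'$ of a ball containing $h$ satisfies $\er(h')-\her(h')>s/2$. Apply Lemma~\ref{LM} to each of the $N$ functions $\er(h')-\ell_{h'}$, with $a=C_1L$ and $t=s/2$. Since $1+x\le\E^x$, the probability in question is at most
\[
N\exp\Bigl(\frac{s}{4C_1L}-\frac{ns^2}{16C_1^2L^2\tau}\Bigr),
\]
and \eqref{eq:n2} says precisely that this is at most $\delta$. \qed

\section{Appendix}

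Two facts mentioned in the introduction remain to be checked. The first is the well-known existence of the measure $\pi$ and the constants $C_1,C_2$ in terms of which the theorems are stated. In \cite{SS21a} it is quoted from \cite{But14}.

\begin{lemma}\label{LM:erg}
Under \textup{(A1)} and \textup{(A4)} there is a unique invariant probability measure $\pi$, and \eqref{eq:erg} holds with $\E^{-C_2}=1-\eta$ and any positive $C_1\ge\operatorname{diam}(\sfZ)$.
\end{lemma}

\begin{proof}
On a bounded, complete and separable metric space, the Borel probability measures form a complete metric space under $\WW$, and $\WW(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|:\Lip(f)\le1\}$; see \cite[Theorem 6.18 and Remark 6.5]{Vil09}. By (A4), $\Lip(\PP f)\le(1-\eta)\Lip(f)$, and therefore $\WW(\mu\PP,\nu\PP)\le(1-\eta)\WW(\mu,\nu)$. Banach's fixed point theorem gives a unique $\pi$ with $\pi\PP=\pi$, and iterating the contraction gives $\WW(\PP^k(z,\cdot),\pi)\le(1-\eta)^k\operatorname{diam}(\sfZ)$.
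\end{proof}

The second is that \eqref{eq:n1} has the right order in $\tau$.

\begin{example}\label{EX}
Let $\mathsf{X}$ be a single point, let $\mathsf{Y}=\{0,1\}$, and let $\ell(y,y')=|y-y'|$. Identify both $\sfZ=\mathsf{X}\times\mathsf{Y}$ and $\HH=\mathsf{Y}^{\mathsf{X}}$ with $\{0,1\}$, carrying the usual distance. Let the state $1$ be absorbing, and let the chain jump from $0$ to $1$ with probability $\eta\in(0,1/2]$. Then (A1)--(A4) and \eqref{eq:erg} hold with $L=\bar L=C_1=1$, $\tau=1/\eta$ and $\pi$ the point mass at $1$, and all covering numbers are at most $2$.

Start the chain at $0$. With probability $(1-\eta)^{n-1}\ge\E^{-2\eta n}$, all $n$ observations equal $0$. For $\varepsilon\le1/5$, every $\varepsilon$-ASEM algorithm then returns the hypothesis $0$, whose true error exceeds the optimum by $1\ge5\varepsilon$. So the conclusion of Theorem~\ref{TM1} can hold only if $n\ge(\tau/2)\ln(1/\delta)$.
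\end{example}

\begin{thebibliography}{CGSS23}

\bibitem[AB99]{AB99}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem[Azu67]{Azu67}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[But14]{But14}
O.~Butkovsky.
Subgeometric rates of convergence of Markov processes in the Wasserstein metric.
\emph{Ann. Appl. Probab.}, 24:526--552, 2014.

\bibitem[CGSS23]{CGSS23}
H.~Chen, A.~Gupta, Y.~Sun, and N.~Shroff.
Hoeffding's inequality for Markov chains under generalized concentrability condition.
arXiv:2310.02941, 2023.

\bibitem[CMS07]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Mach. Learn.}, 66:321--352, 2007.

\bibitem[Del09]{Del09}
B.~Delyon.
Exponential inequalities for sums of weakly dependent variables.
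\emph{Electron. J. Probab.}, 14:752--779, 2009.

\bibitem[DGW04]{DGW04}
H.~Djellout, A.~Guillin, and L.~Wu.
Transportation cost-information inequalities and applications to random dynamical systems and diffusions.
\emph{Ann. Probab.}, 32:2702--2732, 2004.

\bibitem[DP05]{DP05}
J.~Dedecker and C.~Prieur.
New dependence coefficients. Examples and applications to statistics.
\emph{Probab. Theory Related Fields}, 132:203--236, 2005.

\bibitem[GO02]{GO02}
P.~W. Glynn and D.~Ormoneit.
Hoeffding's inequality for uniformly ergodic Markov chains.
\emph{Statist. Probab. Lett.}, 56:143--146, 2002.

\bibitem[JO10]{JO10}
A.~Joulin and Y.~Ollivier.
Curvature, concentration and error estimates for Markov chain Monte Carlo.
\emph{Ann. Probab.}, 38:2418--2442, 2010.

\bibitem[Kac26]{Kac26}
O.~Kachaiev.
A short operator proof of Hoeffding inequalities for Markov chains.
arXiv:2609.23098, 2026.

\bibitem[KVR26]{KVR26}
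O.~Kachaiev, S.~Villa, and L.~Rosasco.
Learning ergodic dynamical systems from a finite trajectory.
arXiv:2607.22399, 2026.

\bibitem[McL74]{McL74}
D.~L. McLeish.
Dependent central limit theorems and invariance principles.
\emph{Ann. Probab.}, 2:620--628, 1974.

\bibitem[Rao19]{Rao19}
S.~Rao.
A Hoeffding inequality for Markov chains.
\emph{Electron. Commun. Probab.}, 24: Paper No.~14, 2019.

\bibitem[Rio00]{Rio00}
E.~Rio.
\emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}.
Springer, 2000.

\bibitem[SS21a]{SS21a}
N.~Sandri\'c and S.~\v Sebek.
Learning from non-irreducible Markov chains.
arXiv:2110.04338, 2021.

\bibitem[SS21b]{SS21b}
N.~Sandri\'c and S.~\v Sebek.
Hoeffding's inequality for non-irreducible Markov models.
arXiv:2111.14233, 2021.

\bibitem[Vil09]{Vil09}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem[Zan26]{Zan26}
L.~Zanetti.
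Matrix concentration inequalities for time-inhomogeneous Markov chains.
arXiv:2605.24445, 2026.

\end{thebibliography}

\end{document}
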